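\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Er}{\mathcal{E}}
\begin{document}
\begin{frontmatter}
\title{Removing Gaussian Noise by Patch-Based Weighted Means: Exact Rates and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We first determine the exact exponent of convergence of the non-local means filter on $n$ similar patches, for every bandwidth and every patch size $n^{o(1)}$, with arbitrary overlaps. This gives a necessary and sufficient condition for the almost sure rate $n^{-1/2+\epsilon}$, which Hu, Li and Liu obtained for fixed parameters. We then prove a central limit theorem with a sharp range of validity and, for fixed parameters, a law of the iterated logarithm; neither needs stationarity. Finally we treat the filter that does not know which patches are similar. When the other patches are separated from the reference patch, it attains the rate $n^{-1/2+\epsilon}$ if the patch width is much larger than $\sqrt{\log n}$, and the rate $n^{-1/2}$ if the width is at least of order $\log n$. Neither threshold can be lowered.
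\end{abstract}
\end{frontmatter}

\section{Introduction}

A recorded image differs from the scene it represents, and noise is one of the main causes. This paper concerns the accuracy with which a gray value can be restored by averaging over repeated patterns.

To let the number of repetitions grow, we take an image to be a function $u:\mathbb Z^2\to[0,255]$. We observe
$$v(j)=u(j)+\sigma\xi_j ,$$
where $\sigma>0$ and the $\xi_j$ are independent standard Gaussian variables.

The non-local means filter (NL-means) \cite{BCM} averages the observations with weights that compare local patches. Li et al.\ \cite{Li} proved its consistency when the average runs over similar patches. Hu, Li and Liu \cite{HLL} showed that, with $n$ such patches, the error is
\begin{equation}
o(n^{-1/2+\epsilon})\quad\text{almost surely, for every }\epsilon>0. \label{old}
\end{equation}
Under a stationarity assumption they also showed that $\sqrt n$ times the error tends in law to a Gaussian mixture. In both results the patch size and the bandwidth are fixed, and the set of similar patches is supplied to the filter. Other studies bound the mean square risk over classes of images: \cite{JGL} treats H\"older images, with the pixels split into two independent groups, and \cite{ASW,MNB} treat images with edges.

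To recognize similar patches, a filter needs large patches and a small bandwidth. Its weights then become very unequal, and (\ref{old}) can fail. For sums of independent exponential weights this is the phase transition of the random energy model \cite{Der}. The two critical points, for the law of large numbers and for the central limit theorem, were found in \cite{BKL,BBM}. This picture has been applied to kernel density estimation \cite{BM} and, by non-rigorous arguments, to kernel regression \cite{ZP}, both with independent samples. We borrow it, together with the change of measure that is standard for that model and for importance sampling \cite{CD}.

Two additional difficulties arise for NL-means. The patches overlap one another and the reference patch, and each averaged value also enters the weights of its neighbors. We overcome them and improve the theorems of \cite{HLL} as follows.
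\begin{itemize}
\item We find an explicit $R_n$ that is the true order of the error, up to a factor $n^{o(1)}$, for all bandwidths and all patch sizes $n^{o(1)}$. In particular we characterize when (\ref{old}) holds (Theorem \ref{T1}).
\item We remove the stationarity assumption, compute the variance, and find the threshold at which the central limit theorem fails (Theorem \ref{T2}).
\item For fixed parameters we replace (\ref{old}) by the exact almost sure rate, with its constant (Theorem \ref{T3}).
\item Under a separation condition we remove the knowledge of the similar patches, and we find the smallest order of patch size for which this is possible (Theorem \ref{T4}).
\end{itemize}

Section 2 contains the first three theorems and their proofs. Section 3 treats unknown similar patches, and Section 4 concludes.

\section{Convergence Theorems for Non-Local Means}

\subsection{Non-Local Means}

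We restore the pixel $0$, and write $|j|$ for the sup norm. For odd $d\ge3$ let $\N_j=\N_j(d)$ be the $d\times d$ square centered at $j$. Put $P=\N_0\setminus\{0\}$ and $m=d^2-1$. For each $d$ fix a kernel $a_s>0$, $s\in P$, with sum $1$. Given a bandwidth $\sigma_r>0$, set $\lambda_s=a_s\sigma^2/\sigma_r^2$ on $P$ and $\lambda_s=0$ elsewhere. The weights of \cite{HLL} are
\begin{align*}
w_j&=\exp\Big(-\frac1{2\sigma_r^2}\sum_{s\in P}a_s\big(v(j+s)-v(s)\big)^2\Big)\\
&=\exp\Big(-\frac12\sum_{s\in P}\lambda_s(\xi_{j+s}-\xi_s+\delta_{j,s})^2\Big),
\end{align*}
where $\delta_{j,s}=(u(j+s)-u(s))/\sigma$. With a finite search set $S$, the error of the filter is
$$\Er(S)=\frac{\sum_{j\in S}w_jv(j)}{\sum_{j\in S}w_j}-u(0).$$

\begin{defi}
A pixel $j$ is similar to $0$ if $u(j+s)=u(s)$ for all $s\in\N_0$, that is, if the two noisy patches have the same law.
\end{defi}

For each $d$, list the similar pixels $j\ne0$ in any fixed order. Let $J_n$ consist of the first $n$, and put $\Er_n=\Er(J_n)$. For fixed parameters, restoring the term $j=0$, as in \cite{HLL}, changes $\Er_n$ by $O(1/n)$ almost surely. We omit this term because its weight is $1$ however small the others become.

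The parameters $d=d_n$ and $\sigma_r=\sigma_{r,n}$ are deterministic, and $n$ may tend to infinity along a subsequence. Throughout the paper we assume that at least $n$ similar pixels exist and that
\begin{equation}
\log d=o(\log n). \label{A}
\end{equation}
No condition is placed on $\sigma_r$. We write $\E_x$ and $\PP_x$ for conditioning on the reference noise $x=(\xi_s)_{s\in\N_0}$.

\subsection{Convergence Theorems}

\subsubsection{Convergence Theorems for NL-means}

Define
$$h(y)=\frac12\Big(\log(1+y)-\frac y{(1+y)^2}\Big),\qquad H(p)=\sum_{s\in P}h(p\lambda_s),$$
$$R_n=\exp\Big(-\int_1^2\big(\log n-H(p)\big)_+\frac{dp}{p^2}\Big)\in[n^{-1/2},1].$$

\begin{theo}\label{T1}
Let $\epsilon>0$.

(a) $\Er_n=o(R_nn^{\epsilon})$ almost surely.

(b) For any search sets $S_n\supset J_n$ with $0\notin S_n$ and $|S_n|=n^{1+o(1)}$,
$$\PP\big(|\Er(S_n)|\le R_nn^{-\epsilon}\big)\to0 .$$

In particular, $\Er_n$ satisfies (\ref{old}) if and only if $\sum_s\log(1+\lambda_s^2)=o(\log n)$.
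\end{theo}

For fixed parameters $R_n\asymp n^{-1/2}$, so (a) contains (\ref{old}). Part (b) applies to $S_n=J_n$, and also shows that admitting $n^{1+o(1)}$ further patches, similar or not, cannot improve the exponent.

As an example, take $a_s=1/m$, $d^2/\log n\to\infty$ and $3\sigma^4/(4d^2\sigma_r^4\log n)\to\gamma$. Then $H(p)/\log n\to\gamma p^2$, so in probability
$$-\frac{\log|\Er_n|}{\log n}\longrightarrow
\begin{cases}
\frac12-\gamma,&0\le\gamma\le\frac14,\\
(1-\sqrt\gamma)^2,&\frac14\le\gamma\le1,\\
0,&\gamma\ge1.
\end{cases}$$

To describe the variance, let $\zeta$ be standard Gaussian and put
\begin{align*}
g(\alpha,y;\alpha',z)&=\E e^{-\alpha(\zeta-y)^2/2-\alpha'(\zeta-z)^2/2}\\
&=(1+\alpha+\alpha')^{-1/2}\exp\Big(-\frac{\alpha y^2+\alpha'z^2+\alpha\alpha'(y-z)^2}{2(1+\alpha+\alpha')}\Big).
\end{align*}
Set $b_s=\lambda_s/(1+\lambda_s)$, $\pi_n(t)=\#\{j\in J_n:j+t\in J_n\}/n$, and
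$$\mu(p)=\prod_{s}g(p\lambda_s,\xi_s;0,0),\qquad
K_t=\frac1{\mu(1)^{2}}\prod_{s}g(\lambda_s,\xi_s;\lambda_{s-t},\xi_{s-t}),$$
$$c_n^2=K_0+\sum_{t\in P}\pi_n(t)\,b_tb_{-t}\,\xi_t\xi_{-t}\,K_t .$$
These quantities depend on the noise only through $x$. We shall see that $c_n^2\ge1$, and we let $c_n$ be the positive root. Let $\Phi$ be the standard normal distribution function.

\begin{theo}\label{T2}
Let $\epsilon>0$.

(a) If $H(2)\le(1-\epsilon)\log n$, then in probability
$$\sup_z\Big|\PP_x\Big(\frac{\sqrt n\,\Er_n}{\sigma c_n}\le z\Big)-\Phi(z)\Big|\to0 .$$

(b) If $H(2)\ge(1+\epsilon)\log n$, then $\sqrt n\,\Er_n/c_n\to0$ in probability.
\end{theo}

For fixed parameters, (a) gives a Gaussian mixture as the limit of $\sqrt n\,\Er_n$ whenever the $\pi_n(t)$ converge. The stationarity assumed in \cite{HLL} implies this convergence. Indeed, for $t\in P$, the joint law of two listed patches determines whether their centers differ by $t$.

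\begin{theo}\label{T3}
For fixed $d$ and $\sigma_r$, and any ordering of the similar pixels,
$$\limsup_{n\to\infty}\ \pm\frac{\sqrt n\,\Er_n}{\sigma c_n\sqrt{2\log\log n}}=1\quad\text{almost surely},$$
and $1\le c_n\le 2d\sqrt{K_0}$.
\end{theo}

The proofs in \cite{HLL} treat the listed patches as an $l$-dependent sequence. A planar family of overlapping patches need not admit such a listing, and we do not use one.

\subsubsection{Estimates for Random Weighted Means}

From $h'(y)=y(3+y)/(2(1+y)^3)$ we see that $h$ increases and $h(y)/y^2$ decreases. Moreover
\begin{equation}
\frac34\Big(\frac y{1+y}\Big)^2\le h(y)\le\frac34y^2,\qquad h(y)\asymp\log(1+y^2). \label{h}
\end{equation}
In particular $H(1)\le H(2)\le4H(1)$. Since
\begin{equation}
\log(R_n\sqrt n)=\int_1^2\min(H(p),\log n)\frac{dp}{p^2}, \label{Rn}
\end{equation}
the last assertion of Theorem \ref{T1} follows from (a) and (b).

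If $j$ is similar and $|j|\ge d$, then $\E_xw_j^p=\mu(p)$. For $p\ge1$ put $\Psi(p)=p^{-1}\log\mu(p)-\log\mu(1)$. Explicitly,
\begin{equation}
\Psi(p)=\sum_s\Big(\frac{\log(1+\lambda_s)}2-\frac{\log(1+p\lambda_s)}{2p}\Big)+\sum_s\gamma_s\xi_s^2,\label{Psi}
\end{equation}
where $\gamma_s=\frac{b_s}{2}\cdot\frac{(p-1)\lambda_s}{1+p\lambda_s}$. The first sum is nonnegative, and $\gamma_s\in[0,\frac12]$ is a nondecreasing function of $\lambda_s$. Differentiating in $p$ gives
$$\psi(p):=\E\Psi(p)=\int_1^pH(r)\frac{dr}{r^{2}}.$$
Hence
\begin{equation}
\phi(p):=\psi(p)-\Big(1-\frac1p\Big)\log n=\int_1^p\big(H(r)-\log n\big)\frac{dr}{r^2}
\label{phi}
\end{equation}
satisfies $\min_{1\le p\le2}\phi(p)=\log R_n$. Thus $R_n$ is the Marcinkiewicz rate $n^{-(1-1/p)}$ used in \cite{HLL}, multiplied by the typical ratio of the $L^p$ and $L^1$ norms of a weight, and minimized over $p$.

The first lemma controls overlaps. Part (i) covers patches that meet the reference patch. Part (ii) says that two overlapping patches seldom both have large weights.

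\begin{lemm}\label{L1}
There is an absolute constant $c_0\in(0,1]$ such that, for every image and every $p>0$:

(i) $\E[w_j^p/\mu(p)]\le1$ for all $j\ne0$;

(ii) $\E[(w_jw_k)^{p/2}/\mu(p)]\le e^{-c_0H(p)}$ for all $j\ne k$ with $|j|,|k|\ge d$.
\end{lemm}

\emph{Proof.} Up to a constant, dividing by $\mu(p)$ replaces the density factor $e^{-\xi_s^2/2}$ by $e^{-\xi_s^2/(2(1+p\lambda_s))}$. Each expectation is therefore a constant multiple of
$$\int e^{-B(z)-\|Az+\delta\|^2}dz,$$
where $B$ is a positive definite quadratic form, $A$ is linear, and only $\delta$ depends on the image. By completing the square, this integral equals its value at $\delta=0$ times $\exp(-\min_z[B(z)+\|Az+\delta\|^2])\le1$. So we may assume that $u$ is constant.

For (i), write $w_j^p/\mu(p)$ as the product over $s\in P$ of the factors
$$e^{-p\lambda_s(\xi_{s+j}-\xi_s)^2/2}\big/g(p\lambda_s,\xi_s;0,0).$$
Take them in decreasing order of the scalar product $s\cdot j$. When $s$ is reached, $\xi_{s+j}$ occurs in no other remaining factor, and integrating it out turns this factor into $1$.

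For (ii), put $t=k-j$ and $y_s=p\lambda_s$. Let $f_s$ be the square root of the Gaussian density with mean $y_s\xi_s/(1+y_s)$ and variance $1/(1+y_s)$. With the scalar product of $L^2(\mathbb R)$,
$$\frac{\E_x(w_jw_k)^{p/2}}{\mu(p)}=\prod_{s\in\mathbb Z^2}\langle f_s,f_{s-t}\rangle\le\prod_{s\in P}\langle f_s,f_{s-t}\rangle .$$
Integrate out the $\xi_s$ in decreasing order of $s\cdot t$. Again $\xi_s$ occurs in only one remaining factor, whose integral is $\langle\E f_s,f_{s-t}\rangle\le\|\E f_s\|$. If $\xi_s'$ is an independent copy of $\xi_s$, then
$$\|\E f_s\|^2=\E\exp\Big(-\frac{y_s^2(\xi_s-\xi_s')^2}{8(1+y_s)}\Big)=\Big(1+\frac{y_s^2}{2(1+y_s)}\Big)^{-1/2}.$$
Since $\log(1+y^2/(2+2y))\asymp h(y)$ on $(0,\infty)$, (ii) follows. \hfill$\Box$

\begin{lemm}\label{L2}
Almost surely, for each $\eta>0$ there is a finite random $C$ such that, simultaneously for all $n\ge2$, $d$, $\sigma_r$ and $p\ge1$:

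(i) $|\Psi(p)-\psi(p)|\le\eta\psi(p)+C\log d$;

(ii) $\sum_{j\in J_n}w_j^p\le Cd^6\log^2n\,\log^2(2+p\sigma^2/\sigma_r^2)\;n\mu(p)$.
\end{lemm}

\emph{Proof.} (i) For a finite set $B$, Chernoff's bound gives
$$\PP\Big(\Big|\sum_{s\in B}(\xi_s^2-1)\Big|>\eta|B|+y\Big)\le2e^{-c_\eta y}.$$
For each $d$ there are at most $d^2$ sets of the form $\{s\in P:a_s\ge\alpha\}$. By the Borel--Cantelli lemma, all of them satisfy $|\sum_B(\xi_s^2-1)|\le\eta|B|+C\log d$. Each set $\{s:\gamma_s>y\}$ is of this form. Integrating over $0<y<\frac12$ and using $\sum_s\gamma_s\le\psi(p)$ proves (i).

(ii) The sum and $\mu(p)$ depend on $(p,\sigma_r)$ only through $\beta=p\sigma^2/\sigma_r^2$. Denote them by $Z_{n,d}(\beta)$ and $M_d(\beta)$; if fewer than $n$ similar pixels exist, sum over all of them. Put $\beta_l=e^{l/m}-1$. By Lemma \ref{L1}(i),
$$\sum_d\sum_{k\ge1}\sum_{l\ge0}\frac1{d^2k^2(l+1)^2}\,\frac{Z_{2^k,d}(\beta_l)}{2^kM_d(\beta_l)}$$
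has finite mean, so it is finite almost surely. If $2^{k-1}<n\le2^k$ and $\beta_l\le\beta<\beta_{l+1}$, then $Z_{n,d}(\beta)\le Z_{2^k,d}(\beta_l)$ and $l\le m\log(1+\beta)$. Since $a_s\le1$,
$$-(\log M_d)'(\beta)\le\frac1{2(1+\beta)}\sum_{s\in P}(1+\xi_s^2).$$
Hence $M_d(\beta_l)/M_d(\beta)\le\exp\big(\frac1{2m}\sum_P(1+\xi_s^2)\big)$. This is bounded in $d$ by the strong law of large numbers. \hfill$\Box$

\medskip
We shall use (i) mainly in the following form: if $\psi(p)=O(\log n)$, then almost surely
\begin{equation}
\Psi(p)=\psi(p)+o(\log n),\qquad (n\mu(p))^{1/p}=n^{1+o(1)}\mu(1)e^{\phi(p)}.\label{key}
\end{equation}

Let $Q(Y;\tau)=\sup_y\PP(y\le Y\le y+\tau)$. Adding an independent variable to $Y$ does not increase $Q$. The Kolmogorov--Rogozin inequality \cite{Rog} states that, for independent $Y_j$ and an absolute constant $C$,
$$Q\Big(\sum_jY_j;\tau\Big)\le C\Big(\sum_j\big(1-Q(Y_j;\tau)\big)\Big)^{-1/2}.$$

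\begin{lemm}\label{L3}
Let $0<\theta\le1/10$ and $\tau>0$. Let $Y_j=\tau_j\zeta_j+y_j+r_j$, $1\le j\le N$, be independent. Suppose that $\tau_j\ge\tau$ and $y_j$ are constants, $\zeta_j$ is standard Gaussian, and $\PP(|r_j|>\theta\tau_j)\le\theta$. Then $Q(\sum_jY_j;\theta\tau\sqrt N)\le C\sqrt\theta$, with $C$ absolute.
\end{lemm}

\emph{Proof.} We have $Q(Y_j;y\tau)\le\theta+(y+2\theta)/\sqrt{2\pi}$. If $N\le1/\theta$, apply this to one term with $y=\sqrt\theta$. Otherwise $y=1$ gives $Q(Y_j;\tau)\le0.6$, so $Q(\sum Y_j;\tau)\le C/\sqrt N$. Covering by intervals of length $\tau$ gives the bound $C(1+\theta\sqrt N)/\sqrt N\le2C\sqrt\theta$. \hfill$\Box$

\medskip
Let $\xi^*$ be the field $\xi$ with its values on $\N_0$ replaced by fresh independent standard Gaussian variables. Put
$$W_j=\frac1{\mu(1)}\exp\Big(-\frac12\sum_s\lambda_s(\xi^*_{j+s}-\xi_s)^2\Big),\qquad X_j=W_j\xi_j^*.$$
Given $x$, the field $(W_j,X_j)$ is stationary, and its restrictions to two sets at distance at least $d$ are independent. Also $\E_xW_j=1$, $\E_xW_j^p=e^{p\Psi(p)}$, and $\xi_j^*$ is independent of $W_j$. For similar $j$ with $|j|\ge d$ we have $W_j=w_j/\mu(1)$. Fewer than $4d^2$ pixels have $|j|<d$, so Lemma \ref{L1}(i) gives
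\begin{equation}
\Er_n=\sigma\,\frac{\sum_{J_n}X_j+O_{\PP}(d^2\log n)}{\sum_{J_n}W_j+O_{\PP}(d^2)}.\label{rep}
\end{equation}
For fixed parameters the two remainders are almost surely bounded.

\begin{lemm}\label{L4}
For finite $B$ we have $|B|\le\mathrm{Var}_x\sum_BX_j\le4d^2K_0|B|$, and $\mathrm{Var}_x\sum_{J_n}X_j=nc_n^2$. The sequence $\log(c_n^2/K_0)$ is tight. In probability, $c_n\to1$ if $H(2)\to0$, and $c_n\to\infty$ if $H(2)\to\infty$. If $H(2)$ is bounded, then $c_n$ is tight.
\end{lemm}

\emph{Proof.} We have $\E_xX_j^2=K_0=e^{2\Psi(2)}$, which gives the upper bound. Since $\E_xX_j\xi_k^*=\mathbf 1_{j=k}$, the covariance of $\sum_BX_j$ and $\sum_B\xi_j^*$ is $|B|$. The Cauchy--Schwarz inequality gives the lower bound.

Let $t\ne0$. In $W_jW_{j+t}$, the variable $\xi^*_{j+t}$ occurs only in the factor $e^{-\lambda_t(\xi^*_{j+t}-\xi_t)^2/2}$. After normalization, this factor shifts its mean to $b_t\xi_t$. In the same way $\xi_j^*$ acquires the mean $b_{-t}\xi_{-t}$. Thus $\E_xX_jX_{j+t}=b_tb_{-t}\xi_t\xi_{-t}K_t$, which proves the formula for the variance.

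Now $0\le K_t/K_0\le1$, and $\E[K_t/K_0]\le e^{-c_0H(2)}$ by Lemma \ref{L1}(ii) applied to a constant image with $p=2$. The Cauchy--Schwarz inequality and (\ref{h}) give
$$\E|c_n^2/K_0-1|\le\sum_tb_t^2\;e^{-c_0H(2)/2}\le\tfrac43H(2)e^{-c_0H(2)/2}.$$
By (\ref{Psi}), $\log K_0$ is nonnegative, with mean $2\psi(2)\in[H(2)/4,H(2)]$ and variance at most $4\psi(2)$. Together with $c_n\ge1$, these bounds prove the remaining claims when $H(2)$ tends to $0$, is bounded, or tends to infinity. Tightness of $\log(c_n^2/K_0)$ in general follows by taking subsequences. \hfill$\Box$

\medskip
Finally we recall Theorem 2.6 of Chen and Shao \cite{CS}. Let $(Y_j)$ be a finite $l$-dependent family of centered variables indexed by points of $\mathbb Z^2$, with $\mathrm{Var}\sum Y_j=1$. For $2<p\le3$,
\begin{equation}
\sup_z\Big|\PP\Big(\sum Y_j\le z\Big)-\Phi(z)\Big|\le75(10l+1)^{2(p-1)}\sum\E|Y_j|^p.\label{CS}
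\end{equation}

\subsubsection{Proofs of the Convergence Theorems \ref{T1}, \ref{T2} and \ref{T3}}

Below, a \emph{class} is one of the $d^2$ residue classes of $\mathbb Z^2$ modulo $d$. Patches centered in the same class are disjoint.

\medskip
\emph{Proof of Theorem \ref{T1}(a).} Consider the pixels of $J_n\setminus\N_0$ in one class. Their weights involve none of their own noises. Conditionally on these weights, the sum of the corresponding $w_j\xi_j$ is therefore centered Gaussian with variance $\sum w_j^2$. Each class has at most one further pixel, lying in $\N_0$. Gaussian tail bounds, the Borel--Cantelli lemma and the Cauchy--Schwarz inequality show that, almost surely for large $n$,
\begin{equation}
\max_{J_n}|\xi_j|\le\log n,\qquad\Big|\sum_{J_n}w_j\xi_j\Big|\le2d\log n\Big(\sum_{J_n}w_j^2\Big)^{1/2}.\label{num}
\end{equation}
The first bound settles the indices $n$ with $R_n>n^{-\epsilon/2}$.

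For the other indices $H(1)<\log n$. Since $\max_s\lambda_s\ge\sigma^2/(m\sigma_r^2)$, this implies $\log(2+2\sigma^2/\sigma_r^2)=O(\log n)$. Let $p\in[1,2]$ minimize $\phi$. Then $\psi(p)\le\log n$, so Lemma \ref{L2}(ii) and (\ref{key}) give
\begin{equation}
\Big(\sum_{J_n}w_j^2\Big)^{1/2}\le\Big(\sum_{J_n}w_j^p\Big)^{1/p}\le n^{1+o(1)}\mu(1)R_n .\label{l2}
\end{equation}

For the denominator, choose $N=n^{1-o(1)}$ pixels of $J_n$ in one class, all with $|j|\ge d$. Their weights are independent given $x$. Use $e^{-y}\le1-y+y^p$ for $y\ge0$, and Chernoff's bound with parameter $(N\mu(p))^{-1/p}$. This gives
$$\PP_x\Big(\sum_{J_n}w_j\le\frac{N\mu(1)}2\Big)\le e^{1-U_n/2},\qquad U_n=\frac{N\mu(1)}{(N\mu(p))^{1/p}}.$$
Apply the Borel--Cantelli lemma to these events intersected with $\{U_n\ge\log^2n\}$. By (\ref{key}), $U_n=n^{o(1)}/R_n\ge\log^2n$ eventually. Hence, almost surely along the indices considered,
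\begin{equation}
\sum_{J_n}w_j\ge n^{1-o(1)}\mu(1).\label{den}
\end{equation}
Combining (\ref{num}), (\ref{l2}) and (\ref{den}) gives $|\Er_n|\le n^{o(1)}R_n$. \hfill$\Box$

\medskip
\emph{Proof of Theorem \ref{T1}(b).} Write $S=S_n$ and assume $\epsilon\le\frac12$. By passing to subsequences, we may treat the cases $R_n\le n^{-1/2+\epsilon/2}$ and $R_n>n^{-1/2+\epsilon/2}$ separately.

In the first case let $\bar\xi$ be the mean of the noise over the union of the $\N_j$, $j\in S\cup\{0\}$. This union has $n^{1+o(1)}$ pixels. The weights are functions of $\xi-\bar\xi$, so $\Er(S)-\sigma\bar\xi$ is independent of $\bar\xi$. Thus $\Er(S)$ has a density bounded by $n^{1/2+o(1)}$, and the claim follows.

In the second case $H(2)\ge\epsilon\log n$ by (\ref{Rn}). Put $\eta=c_0\epsilon/20$ and $\theta=n^{-\eta}$. Let $q$ be the largest number in $(0,2]$ with $H(q)\le(1-3\eta)\log n$, and set
$$H_*=H(q),\qquad\nu=n^{1-2\eta}e^{-H_*},\qquad L_j=w_j^q/\mu(q).$$
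Then $H_*\ge\epsilon\log n$ and $\nu\ge n^\eta$, with $\nu=n^\eta$ if $q<2$.

Call $j\in S$ \emph{heavy} if $L_j\ge e^{H_*}n^{-\eta}$. Call it \emph{isolated} if $|j|\ge2d$ and
$$\PP\Big(\sum_{k\in S\cap(j+P)}w_k>\frac{\theta w_j}{\log n}\ \Big|\ (\xi_l)_{l\ne j}\Big)\le\theta .$$

\emph{Step 1: many pixels are heavy.} Let $j\in J_n$ with $|j|\ge d$, and put $\tilde b_s=q\lambda_s/(1+q\lambda_s)$. Under the probability $L_j\,d\PP$, the law of $x$ is unchanged and $\xi_{j+s}=\tilde b_s\xi_s+(1-\tilde b_s)^{1/2}\zeta_s$. Here the $\zeta_s$ are standard Gaussian, independent of each other and of $x$. Consequently
$$\log L_j=\frac12\sum_{s\in P}\Big(\log(1+q\lambda_s)+\tilde b_s\Big[\xi_s^2-\big(\zeta_s-(1-\tilde b_s)^{1/2}\xi_s\big)^2\Big]\Big).$$
Under this probability the sum has mean $H_*$ and variance $O(\sum\tilde b_s^2)=O(\log n)$. By Chebyshev's and Markov's inequalities, with probability tending to one,
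$$\E_x\big[L_j;\ |\log L_j-H_*|\le\eta\log n\big]\ge\tfrac12,$$
and then $\PP_x(j\text{ is heavy})\ge\frac12e^{-H_*}n^{-\eta}$.

Some class contains $n^{1-o(1)}$ such pixels. Given $x$, the number of heavy ones among them is binomial, with mean at least $\nu n^{\eta-o(1)}$. So with probability tending to one, this class contains at least $2\nu$ heavy pixels.

\emph{Step 2: heavy pixels are mostly isolated.} Let $j\in S$ with $|j|\ge2d$. Since $L_j$ does not involve $\xi_j$, Markov's inequality and Lemma \ref{L1}(ii) give, for large $n$,
\begin{align*}
\E[L_j;\ j\text{ not isolated}]&\le\frac1\theta\sum_{k\in S\cap(j+P)}\E\Big[L_j;\ w_k>\frac{\theta w_j}{m\log n}\Big]\\
&\le\frac m\theta\Big(\frac{m\log n}\theta\Big)^{q/2}e^{-c_0H_*}\le n^{-7\eta}.
\end{align*}
For $|j|<2d$ we use $\E L_j\le1$. The expected number of heavy pixels that are not isolated is thus at most
$$e^{-H_*}n^\eta\big(16d^2+|S|n^{-7\eta}\big)\le\nu n^{-3\eta}$$
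for large $n$. With probability tending to one there are fewer than $\nu$ of them, and none at all if $q<2$.

\emph{Step 3: isolated pixels cannot cancel.} Put $V_k=(v(k)-u(0))/\sigma$ and $T=\sum_Sw_kV_k$. Let $A$ be the set of pixels of $S$ with $|j|\ge2d$ in a given class, and condition on $(\xi_l)_{l\notin A}$. This determines the weights $w_j$, $j\in A$, and which pixels of $A$ are isolated. Every patch contains at most one pixel of $A$. Therefore
$$T=\text{constant}+\sum_{j\in A}(w_jV_j+r_j),\qquad r_j=\sum_{k\in S\cap(j+P)}w_kV_k,$$
and the term of index $j$ is a function of $\xi_j$ alone.

On the event $\max_{S\setminus A}|V_k|\le\log n$, each isolated $j\in A$ satisfies $|r_j|\le\theta w_j$ with conditional probability at least $1-\theta$. Put
$$M_A=\max_{\tau>0}\ \tau\,\big(\#\{j\in A\text{ isolated}:w_j\ge\tau\}\big)^{1/2}.$$
Lemma \ref{L3}, applied conditionally with a maximizing $\tau$, gives
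$$\PP(|T|<\theta M_A/2)\le C\sqrt\theta+\PP\big(\max_S|V_k|>\log n\big).$$
The right side is $o(d^{-2})$. So $|T|\ge\frac12\theta\max_AM_A$ with probability tending to one.

\emph{Step 4: conclusion.} The following statements all hold with probability tending to one. By Lemma \ref{L1}(i), $\sum_Sw_j^p\le n^{1+\eta}\mu(p)$ for $p=1$ and $p=q$.

If $q=2$, one class contains at least $\nu$ heavy isolated pixels, so
$$|T|\ge\tfrac12\theta\big(\mu(2)e^{H_*}n^{-\eta}\nu\big)^{1/2}=\tfrac12n^{-5\eta/2}(n\mu(2))^{1/2}.$$
If $q<2$, a pixel with the largest weight $w_*$ is heavy and hence isolated. Then
$$|T|\ge\tfrac12\theta w_*,\qquad w_*^q\ge n^{1-4\eta}\mu(q).$$

For $1\le q\le2$ we obtain in both cases $|T|\ge\frac12n^{-5\eta}(n\mu(q))^{1/q}$. As $\psi(q)\le\log n$ and $\phi(q)\ge\log R_n$, (\ref{key}) yields $|\Er(S)|\ge n^{-7\eta}R_n$. For $q<1$ we have
$$\sum_Sw_j/w_*\le\sum_S(w_j/w_*)^q\le n^{5\eta},$$
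so $|\Er(S)|\ge\frac\sigma2n^{-6\eta}\ge n^{-7\eta}R_n$. Since $7\eta<\epsilon$, the proof is complete. \hfill$\Box$

\medskip
\emph{Proof of Theorem \ref{T2}.} (a) Fix $p\in(2,3]$ with $(p/2)^2(1-\epsilon)<1$. Since $H(p)\le(p/2)^2H(2)$, (\ref{phi}) gives a constant $c>0$ with
$$\phi(2)\le-c\log n,\qquad\phi(p)-\phi(2)\le-c\log n.$$
By (\ref{key}),
$$\mathrm{Var}_x\Big(\frac1n\sum_{J_n}W_j\Big)\le\frac{4d^2K_0}n=n^{o(1)}e^{2\phi(2)}\to0.$$
So the denominator in (\ref{rep}) is $n(1+o_\PP(1))$.

Apply (\ref{CS}), given $x$, to the variables $X_j/(c_n\sqrt n)$. By Lemma \ref{L4} and (\ref{key}), the bound is at most
$$Cd^4n^{1-p/2}c_n^{-p}e^{p\Psi(p)}=n^{o_\PP(1)}e^{p(\phi(p)-\phi(2))},$$
which tends to $0$ in probability. Since $c_n\ge1$, the remainder in the numerator of (\ref{rep}) is $o_\PP(c_n\sqrt n)$. This proves (a).

(b) Now $H(r)\ge(r/2)^2H(2)\ge(1+\epsilon/2)\log n$ on a fixed interval with right end $2$. Hence $\phi(2)\ge\log R_n+c\log n$ for some $c>0$. By Lemmas \ref{L2}(i) and \ref{L4}, for every $\eta>0$,
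$$\log(c_n/\sqrt n)\ge(1-\eta)\phi(2)-\tfrac\eta2\log n-o_\PP(\log n).$$
For small $\eta$ this gives $c_n/\sqrt n\ge R_nn^{c/2}$ with probability tending to one. Theorem \ref{T1}(a) finishes the proof. \hfill$\Box$

\medskip
\emph{Proof of Theorem \ref{T3}.} We condition on $x$ and adapt the classical blocking argument. The constants $C$ may depend on $x$ and on the fixed parameters. Write $\Sigma(B)=\sum_BX_j$, let $s(B)$ be its standard deviation, and put $\ell_n=\sqrt{2\log\log n}$.

Within a class the terms are independent, $W_j\le1/\mu(1)$, and $\E_xe^{yX_j}\le e^{Cy^2}$. Hoeffding's inequality on each class shows that $n^{-1}\sum_{J_n}W_j\to1$ almost surely. Doob's inequality on each class shows that, for any ordering of $B$,
\begin{equation}
\PP_x\big(\text{some partial sum over $B$ exceeds $y$ in modulus}\big)\le Ce^{-y^2/(C|B|)}.\label{max}
\end{equation}
By Lemma \ref{L4} and (\ref{CS}) with $p=3$,
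\begin{equation}
\sup_y\big|\PP_x\big(\Sigma(B)\le y\,s(B)\big)-\Phi(y)\big|\le C|B|^{-1/2}.\label{BE}
\end{equation}
Also $s(B)\ge|B|^{1/2}$, and $|s(B)-s(B')|\le C|B\setminus B'|^{1/2}$ for $B'\subset B$. In view of (\ref{rep}), it suffices to show that $\limsup\Sigma(J_n)/(s(J_n)\ell_n)=1$. The same argument applies to $-X_j$.

For the upper bound take $n_k=\lfloor r^k\rfloor$ with $1<r<2$. By (\ref{BE}), (\ref{max}) and the Borel--Cantelli lemma, for each $\eta>0$ and all large $k$,
$$\Sigma(J_{n_k})\le(1+\eta)s(J_{n_k})\ell_{n_k},\qquad
\max_{n_k\le n\le n_{k+1}}|\Sigma(J_n\setminus J_{n_k})|\le C\sqrt{(r-1)n_k}\,\ell_{n_k}.$$
On this range $s(J_n)/s(J_{n_k})=1+O(\sqrt{r-1})$. Let $r\downarrow1$ and $\eta\downarrow0$.

For the lower bound take $n_k=r^k$ with a large integer $r$. Let $B_k$ consist of the pixels of $J_{n_k}$ at distance at least $d$ from $J_{n_{k-1}}$. The sums $\Sigma(B_k)$ are independent, and $|J_{n_k}\setminus B_k|\le4d^2n_k/r$. By (\ref{BE}), the events $\Sigma(B_k)>(1-\eta)s(B_k)\ell_{n_k}$ have probability at least $1/k$ for large $k$. So infinitely many of them occur.

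By (\ref{max}), eventually $|\Sigma(J_{n_k}\setminus B_k)|\le C\sqrt{n_k/r}\,\ell_{n_k}$. Moreover $s(B_k)\ge(1-C/\sqrt r)s(J_{n_k})$. Let $r\to\infty$ and $\eta\downarrow0$. \hfill$\Box$

\section{Non-Local Means with Unknown Similar Patches}

We now let the filter average over a whole search set. Let $\Delta>0$ and $\kappa\ge1$ be fixed.

\begin{defi}
The search sets $S_n\supset J_n$ are separated if $0\notin S_n$, $|S_n|\le n^\kappa$, and
$$\frac1m\sum_{s\in P}\big(u(j+s)-u(s)\big)^2\ge\Delta^2\quad\text{for all }j\in S_n\setminus J_n.$$
\end{defi}

For example, let $u$ be doubly periodic, and list the similar pixels by increasing $|j|$. For $d$ and $D$ large, the punctured windows $\N_0(D)\setminus\{0\}$ are separated, with $\kappa=2$ and some $\Delta>0$. Here $n$ is the number of nonzero periods in the window. Indeed, if $j$ is not a period, then $u(j+\cdot)-u$ is one of finitely many nonzero periodic functions.

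\begin{theo}\label{T4}
Let the $S_n$ be separated, and take $a_s=1/m$ and
$$\sigma_r^2=\frac{\Delta^2}{4(\kappa+2)\log n}.$$

(a) If $d/\sqrt{\log n}\to\infty$, then $\Er(S_n)=o(n^{-1/2+\epsilon})$ almost surely for every $\epsilon>0$.

(b) If $\liminf d/\log n>0$, then $\sqrt n\,\Er(S_n)$ is tight. If $d/\log n\to\infty$, it converges in law to $N(0,\sigma^2)$.

(c) Conversely, let $u$ be the checkerboard $u(j)=\Delta\mathbf 1\{j_1+j_2\text{ odd}\}$ and $S_n=\N_0(D)\setminus\{0\}$, with $n=(D^2-1)/2$. Allow any kernels and any deterministic bandwidths. If $\Er(S_n)=O_\PP(n^{-1/2+\epsilon})$ for every $\epsilon>0$, then $d/\sqrt{\log n}\to\infty$. If $\sqrt n\,\Er(S_n)$ is tight, then $\liminf d/\log n>0$.
\end{theo}

The limit in (b) is that of the plain average of the $n$ similar pixels. So for $d\gg\log n$, nothing is lost asymptotically by not knowing them.

\medskip
\emph{Proof of (a) and (b).} Write $\lambda$ for the common value of the $\lambda_s$. By (\ref{h}),
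\begin{equation}
H(2)\le3m\lambda^2=O(\log^2n/d^2)=o(\log n).\label{H2}
\end{equation}
In particular $R_n=n^{-1/2+o(1)}$, and (\ref{den}) holds.

Let $j\in S_n\setminus J_n$, and let $w_j^\circ$ be the weight obtained by setting $\delta_j=(\delta_{j,s})_{s\in P}$ equal to $0$. Then
$$w_j=w_j^\circ\exp\Big(-\lambda Y_j-\frac\lambda2\|\delta_j\|^2\Big),\qquad Y_j=\sum_{s\in P}\delta_{j,s}(\xi_{j+s}-\xi_s).$$
The variable $Y_j$ is centered Gaussian with variance at most $4\|\delta_j\|^2$, and $\|\delta_j\|^2\ge m\Delta^2/\sigma^2$. Hence
$$\PP\big(Y_j<-\|\delta_j\|^2/4\big)\le e^{-m\Delta^2/(128\sigma^2)}.$$
Since $m/\log n\to\infty$, almost surely for large $n$ all these $j$ satisfy
$$w_j\le w_j^\circ e^{-\Delta^2/(4\sigma_r^2)}=w_j^\circ n^{-\kappa-2}.$$

By Lemma \ref{L1}(i), Markov's inequality and the Borel--Cantelli lemma, eventually $\sum_{S_n}w_j^\circ\le n^{\kappa+2}\mu(1)$. The total weight of $S_n\setminus J_n$ is therefore at most $\mu(1)$. Combining this with (\ref{den}) and the almost sure bound $\max_{S_n}|v(j)|=O(\log n)$, we get
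$$|\Er(S_n)-\Er_n|\le n^{-1+o(1)}\quad\text{almost surely}.$$
Now (a) follows from Theorem \ref{T1}(a). Part (b) follows from (\ref{H2}), Theorem \ref{T2}(a) and Lemma \ref{L4}. \hfill$\Box$

\medskip
\emph{Proof of (c).} Under either hypothesis, Theorem \ref{T1}(b) gives $R_n=n^{-1/2+o(1)}$. By (\ref{Rn}),
\begin{equation}
H(2)=o(\log n).\label{small}
\end{equation}

The window contains $n$ even pixels, which are similar, and $n$ odd pixels. The odd pixels share one vector $\delta_{j,s}=\delta_s=\pm\Delta/\sigma$. For odd $j$ with $|j|\ge d$ we have $\E_xw_j^p=\mu'(p)$, where $\mu'$ is obtained from $\mu$ by replacing $\xi_s$ with $\xi_s-\delta_s$. Put
$$\rho=\frac{\mu'(1)}{\mu(1)}=\exp\sum_sb_s\big(\delta_s\xi_s-\delta_s^2/2\big).$$
Then $\E\rho\le1$, and (\ref{h}) gives
\begin{equation}
\E|\log\rho|\le C\sum_sb_s\le C\sqrt{mH(2)}.\label{rho}
\end{equation}

By (\ref{Psi}), the nonnegative variable $\log(\mu'(2)/\mu'(1)^2)$ has mean at most $2(1+\Delta^2/\sigma^2)\psi(2)=o(\log n)$. Given $x$, the sums of $w_j$ and of $w_j\xi_j$ over the odd pixels with $|j|\ge d$ have variance at most $4d^2n\mu'(2)$. By Chebyshev's inequality these sums equal $n\mu'(1)(1+o_\PP(1))$ and $o_\PP(n\mu'(1))$, respectively. The pixels with $|j|<d$ have total weight $O_\PP(d^2)\mu(1)$ by Lemma \ref{L1}(i). The even pixels are covered by the proof of Theorem \ref{T2}(a). Altogether,
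\begin{equation}
\Er(S_n)=\frac{\sigma c_nn^{-1/2}G_n+\Delta\rho\,(1+o_\PP(1))}{(1+\rho)(1+o_\PP(1))},\label{exp}
\end{equation}
where $G_n\to N(0,1)$ in law. Moreover $c_n=n^{o_\PP(1)}$, by Lemma \ref{L4} and (\ref{small}).

Suppose that $mH(2)=o(\log^2n)$ along a subsequence. Then $\rho=n^{o_\PP(1)}$ by (\ref{rho}), and (\ref{exp}) gives $\Er(S_n)=n^{o_\PP(1)}$. This contradicts the hypothesis. Hence
\begin{equation}
\liminf\,mH(2)/\log^2n>0.\label{trade}
\end{equation}
Together with (\ref{small}), this proves $m/\log n\to\infty$.

Finally suppose that $\sqrt n\,\Er(S_n)$ is tight. If $H(2)\to\infty$ along a subsequence, then $c_n\to\infty$ in probability by Lemma \ref{L4}. The sequence $\rho$ is tight and positive, and $\PP(G_n\ge1)\to1-\Phi(1)>0$. So (\ref{exp}) contradicts tightness. Thus $H(2)$ is bounded, and (\ref{trade}) gives $\liminf m/\log^2n>0$. \hfill$\Box$

\section{Conclusions and Further Work}

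The behavior of NL-means on $n$ similar patches is governed by the comparison of $H$ with $\log n$. This comparison gives the exact exponent of the error, the range of the rate (\ref{old}), and the range of the central limit theorem. When the similar patches are unknown, the bandwidth must be small enough to reject the other patches and large enough to keep $H$ small. The two requirements are compatible from the patch widths identified in Theorem \ref{T4} onward.

We have not treated the critical case $H(2)\sim\log n$ of the central limit theorem, nor patches whose width is a power of $n$. Theorem \ref{T4} relies on separation, and all our results concern Gaussian noise. Extending them to the mixed noise filter of \cite{HLL} remains open.

\end{document}
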